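# On Learning Decision Trees with Learnable Leaves

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a class of functions $C$ with any output domain, let $DT(C)$ be the class of decision trees whose leaves hold functions from $C$. Bshouty, Tamon and Wilson proved that these trees inherit learnability from $C$ if the nodes and the leaves use disjoint sets of variables and the learner is told which set is which. They asked whether this information is needed, and whether structures other than trees preserve learnability.

We show that under the uniform distribution neither the information nor the disjointness is needed. If $C$ is learnable in polynomial time from random examples, then $DT(C)$ is learnable in polynomial time from membership queries. The learner for $C$ is used as a black box and need not tolerate noise. If $C$ is closed under restrictions, that learner only has to work for the uniform distribution. The previous general method takes time $n^{O(\log s)}$ for trees with $s$ leaves.

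The tree can be dispensed with as well. Any function is learnable, in time $2^{O(k)}$ times a polynomial, on the union of all the subcubes of codimension $k$ on which it agrees with a member of $C$. When $C$ consists of one constant function, this gives Jackson's theorem on DNF formulas.

Some assumption on the distribution is necessary. Under cryptographic assumptions, trees with halfspace leaves are not exactly learnable when the two sets of variables are disjoint but unknown.

## 1 Introduction

A decision tree divides its domain into regions by asking about one attribute at a time. In the simplest trees each region receives a constant. Often each region has a rule of its own, and the tree only decides which rule applies. Perceptron trees [U88] and model trees [Q92] are of this kind.

Trees with constant leaves are well understood. They are learnable from random examples in time $n^{O(\log s)}$, where $s$ is the number of leaves [EH89]. With membership queries they are learnable in polynomial time under the uniform distribution [KM93], as are DNF formulas [J97]. If equivalence queries are added, trees are exactly learnable [Bs93].

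Bshouty, Tamon and Wilson [BTW98] studied the class $DT(X,Y,C)$ of trees whose nodes test variables from $X$ and whose leaves are functions from $C$ on a disjoint set of variables $Y$. They showed that it is exactly learnable whenever $C$ is, provided that $X$ and $Y$ are known. Two of their open problems ask what happens when $X$ and $Y$ are unknown, and which other structures preserve learnability.

We study the larger class $DT(C)$, in which any of the $n$ variables may occur both at nodes and in leaves. Two situations show why this freedom is wanted.

- A lender sorts applicants by a few questions and applies a different scoring formula to each group. An auditor can submit applications but is not told which entries were used for sorting.
- A controller switches among several control laws. A sensor that selects the law in one regime is an input to the law in another.

A direct way to learn $DT(C)$ to error $\epsilon$ is to run the learner for $C$ on every subcube of codimension about $\log(s/\epsilon)$ and keep the hypotheses that pass a test. This takes time $n^{O(\log(s/\epsilon))}$. Black-box learners are run at the leaves of a tree in the same spirit in [BLMT23, BLST25]. There the tree describes the distribution, and the cost is again superpolynomial at logarithmic depth.

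The faster methods depend on special properties of the leaves. Multiplicity automata handle leaves that are low-degree polynomials [BBBKV00]. Fourier methods handle halfspaces, but with $1/\epsilon$ in the exponent [KOS04]. For a general class, the only evident sign that a subcube lies inside a leaf is that the learner for $C$ succeeds on it. The learner may also succeed on many subcubes that cut across leaves.

We call $C$ *learnable on subcubes* if, on any given subcube, its members can be learned from uniformly distributed points chosen in advance (Definition 1). Every class that is PAC learnable in polynomial time has this property. So does every class that is closed under restrictions and learnable from uniform examples.

**Theorem 1:** *If $C$ is learnable on subcubes, then $DT(C)$ is learnable under the uniform distribution from membership queries, in time polynomial in $n$, $1/\epsilon$, the number of leaves and the size of the leaf functions.*

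For example, the leaves may be polynomial threshold functions of constant degree with arbitrary weights. To our knowledge no polynomial time algorithm was known for this case, even for degree two.

Theorem 1 follows from a statement in which no tree appears. Call a point *$k$-regular* for $f$ if it lies in a subcube of codimension at most $k$ on which $f$ agrees with a member of $C$ of size at most $\sigma$. A hypothesis may abstain by answering $\perp$. It *misses* a point if it gives a wrong value there, or if it abstains although the point is $k$-regular.

**Theorem 2:** *Let $C$ be learnable on subcubes. Given $k$, $\sigma$, $\epsilon$ and membership queries to an arbitrary function $f$, one can find in time $\mathrm{poly}(n,\sigma,2^k,1/\epsilon)$ a hypothesis that misses, in expectation, at most an $\epsilon$ fraction of all points.*

Thus subcube partitions and sets of overlapping rules also preserve learnability. For constant boolean leaves, guarantees of this type were obtained by Fourier methods [J97, KKM12]. Our algorithm computes no Fourier coefficients and does no boosting. Apart from passing labels to the learner for $C$, it only compares them for equality, so the output domain may be exponentially large.

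The last result shows that Theorem 1 cannot be extended to all distributions or to exact learning.

**Theorem 3:** *Assume that one-way functions secure against polynomial size circuits exist, and that $(\log n)$-juntas are not PAC learnable in polynomial time. Let $C$ be the class of halfspaces. If $X$ and $Y$ are unknown, then $DT(X,Y,C)$ is not learnable in polynomial time from membership and equivalence queries, nor in the distribution-free PAC model with membership queries.*

Vardi [V26] derives the assumption on juntas from the subexponential hardness of learning with errors.

We now describe the proof of Theorem 2. A random half of the variables avoids the $k$ variables that define a leaf with probability $2^{-k}$. We can afford such an event a constant number of times. Isolating the $k$ variables by repeated halving would need it $\log n$ times. We therefore never identify the leaves, and proceed in two steps.

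The first and main step learns $f$ on a subcube whose free variables form a *given* random half $W$. Such a half usually contains tree variables. We couple $W$ with a denser random set $U$ that is conditioned on the learner for $C$ succeeding when $U$ is free. The conditioning carries only $O(k)$ bits of information, and as a result $U$ can be made to contain all but $O(k)$ elements of $W$. This yields a large piece of the subcube on which we know $f$. Polynomially many pieces cover nearly all of its regular points.

The second step passes to the whole cube. To predict $f(z)$, the hypothesis itself runs the learner for $C$ on several subcubes through $z$. The points at which it needs labels lie in polynomially many random subcubes that do not depend on $z$, and these were learned in the first step.

Several ingredients come from earlier work. Coupling one coordinate at a time is Marton's method [M96], and estimating conditional probabilities to make such an argument algorithmic appears in [EMM20]. Lemma 3.3 adapts an argument of Lovett, Wu and Zhang [LWZ20]. Using predictions along columns as training labels for a row is the basis of Gheorghiu's Cartesian grid [Gh27], where it is traced to work on dyadic prediction. The cost of such a grid is exponential in the number of blocks of variables, and it is our first step that makes two blocks enough. Theorem 3 uses signatures in the manner of Angluin and Kharitonov [AK95].

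Section 2 gives the definitions. Section 3 carries out the first step and Section 4 the second. Section 5 derives Theorem 1 and extends it to other structures and to product distributions. Theorem 3 is proved in Section 6.

## 2 Preliminaries

### 2.1 The Learning Model

The target is a function $f:\{0,1\}^n\to\Lambda$, where $\Lambda$ is a set of strings. The members of $C$ are functions of the same type. The learner is given a bound $\sigma$ on the size of the relevant members of $C$, which we take to bound the length of an output as well. It is also given a bound on the number of leaves or on $k$.

A *membership query* returns $f(z)$ for a point $z$ of the learner's choice. A class is *learnable under the uniform distribution* if a randomized polynomial time algorithm outputs a circuit $h$ for which the expectation of $\Pr_z[h(z)\ne f(z)]$ is at most $\epsilon$. Repeating the algorithm and testing its outputs gives the usual high confidence guarantee. Equivalence queries [A88] are needed only in Section 6. We allow coins of rational bias, and we write $I[\cdot]$ for the indicator of an event.

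For $z\in\{0,1\}^n$ and $W\subseteq[n]$, the subcube through $z$ with *free set* $W$ is
$$Q(z,W)=\{u : u_i=z_i \text{ for all } i\notin W\}.$$
Its codimension is $n-|W|$. A procedure that is given a subcube receives only the free set and the values of the fixed variables. We put $\mathrm{err}_Q(h)=\Pr_{u\in Q}[h(u)\neq f(u)]$. A subset of $[n]$ is *$p$-random* if it contains each element independently with probability $p$.

### 2.2 Learning on Subcubes

**Definition 1** *The class $C$ is* learnable on subcubes *if there is a randomized algorithm $\mathcal A$ that behaves as follows, given an accuracy $\eta$ and a subcube $Q$ with free set $W$.*

1. *It chooses a list of strings in $\{0,1\}^W$, using only $W$, $n$, $\sigma$, $\eta$ and its coins. Each string is uniformly distributed. They need not be independent.*
2. *It receives labels for the corresponding points of $Q$ and outputs a circuit $h$. Whatever the labels are, it takes time $\mathrm{poly}(n,\sigma,1/\eta)$.*
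3. *If the labels are given by some $c\in C$ of size at most $\sigma$, then $\Pr_{u\in Q}[h(u)\ne c(u)]\le\eta$ with probability at least $3/4$.*

In the next lemma, closure under an operation includes the requirement that sizes grow at most polynomially.

**Lemma 2.1** *Each of the following implies that $C$ is learnable on subcubes.*

1. *$C$ is PAC learnable in polynomial time from random examples under every distribution.*
2. *$C$ is closed under restrictions and is learnable in polynomial time from uniform random examples.*
3. *$C$ is closed under restrictions and under negation of variables, and is learnable in polynomial time under the uniform distribution from nonadaptive membership queries.*

**Proof** In every case we stop the given learner if it exceeds its time bound. For (1), run it under the uniform distribution on $Q$.

For (2), let $c_Q(u)$ be the value of $c$ at the point of $Q$ that agrees with $u$ on $W$. Then $c_Q\in C$. Learn $c_Q$ to error $\eta/8$ with confidence $7/8$, and fix the variables outside $W$ in the hypothesis at random. By Markov's inequality, the error on $Q$ is at most $\eta$ with overall probability at least $3/4$.

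For (3), proceed as in (2), but learn $u\mapsto c_Q(u\oplus r)$ for a uniform $r$ and shift the hypothesis back. The shift makes each query uniform. ∎

We fix $\mathcal A$ and use it only through the following procedure. $\mathrm{TEST}_M(Q)$ runs $\mathcal A$ on $Q$ with accuracy $1/(4M)$ and labels from $f$, obtaining $h$. It then draws $M$ independent uniform points of $Q$ and *accepts* $h$ if $h$ agrees with $f$ on all of them. The points used by TEST still satisfy item 1 of Definition 1.

**Lemma 2.2** *Let $Q$ be any subcube.*

1. *In $\mathrm{TEST}_M(Q)$ we have $\mathbf E\big[I[\text{accept}]\cdot\mathrm{err}_Q(h)\big]\le 1/M$.*
2. *If $f$ agrees on $Q$ with a member of $C$ of size at most $\sigma$, then $\mathrm{TEST}_M(Q)$ accepts with probability at least $1/2$.*

**Proof** A hypothesis of error $x$ is accepted with probability $(1-x)^M$, and $x(1-x)^M\le 1/M$. In (2) the acceptance probability is at least $\frac34(1-\frac1{4M})^M\ge\frac9{16}$. ∎

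### 2.3 Function Representation

A *piece* is a pair $(Q',h)$ consisting of a subcube and a circuit. A list of pieces represents the function that at $z$ returns $h(z)$ for the first piece whose subcube contains $z$, and returns $\perp$ if there is none. The hypotheses of Section 3 are lists of pieces. The final hypothesis is a circuit that feeds the outputs of such lists to copies of $\mathcal A$.

From now on $f$ and $k$ are fixed, and *regular* means $k$-regular.

## 3 Learning on a Random Subcube

This section shows how to learn $f$ on a random subcube with about half of the variables free. We first find a single large piece through a given point. We then show that few pieces are needed.

Let $0<\xi<1$. We use the parameters
$$\alpha=\tfrac12\,4^{-k},\qquad B=\ln\frac1{\alpha\xi^2},\qquad K=\lceil 16B\rceil,\qquad \tau=\frac{\xi^3}{4\cdot 27^K},$$
$$N=\Big\lceil\frac1{\tau\xi}\Big\rceil,\qquad M'=\Big\lceil\frac N\xi\Big\rceil,\qquad M=\Big\lceil\frac{M'e^{10B}}{\alpha\xi^3}\Big\rceil,\qquad R=\Big\lceil\frac{4n^2}{\alpha\xi^3}\Big\rceil .$$
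Since $K=O(k+\log(2/\xi))$, the numbers $N,M',M,R$ are polynomial in $n$, $2^k$ and $1/\xi$.

### 3.1 Finding One Piece

Fix a point $z$. For a binary string $b$ of length at most $n$, a *trial at $b$* is the following experiment. Extend $b$ to length $n$ by independent bits that are 1 with probability $3/4$. Let $U$ be the set with this indicator vector, and run $\mathrm{TEST}_M(Q(z,U))$.

Let $\phi(b)$ be the probability that the trial accepts. For $|b|<n$ we have $\phi(b)=\frac34\phi(b1)+\frac14\phi(b0)$. If also $\phi(b)>0$, then
$$q(b)=\frac{\frac34\,\phi(b1)}{\phi(b)}$$
is the probability that the next bit is 1, given that the trial accepts.

Suppose that $z$ is regular, with witnessing subcube $T$. A $\frac34$-random set $U$ avoids the variables fixed by $T$ with probability at least $4^{-k}$, and then $Q(z,U)\subseteq T$. By Lemma 2.2(2),
$$\phi(\text{empty string})\ge\alpha. \tag{1}$$

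The procedure in Figure 1 builds $U$ one bit at a time. It follows the probabilities $q(b)$, and subject to that it includes as much of $W$ as it can.

> **PIECE$(z,W)$**
>
> (1) Let $b$ be the empty string.
>
> (2) For $i=1,\dots,n$:
> - (a) Make $R$ independent trials at $b$. Let $\hat q$ be the fraction of the accepting trials in which bit $i$ was 1, or 0 if no trial accepted.
> - (b) Append to $b$ a random bit. It is 1 with probability $\min(1,2\hat q)$ if $i\in W$, and with probability $\max(0,2\hat q-1)$ if $i\notin W$.
>
> (3) Let $U$ be the set with indicator vector $b$, and let $V=U\cap W$. Fail if $|W\setminus U|>K$.
>
> (4) Repeat $\mathrm{TEST}_M(Q(z,U))$ until it accepts some $h$. Fail if $R$ attempts do not suffice.
>
> (5) Compare $h$ with $f$ at $M'$ independent uniform points of $Q(z,V)$. Fail if they differ at any of them. Otherwise return $(Q(z,V),h)$.

Figure 1: Finding a piece of $Q(z,W)$ that contains $z$.

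A returned piece contains $z$ and has codimension at most $K$ inside $Q(z,W)$.

We first analyze an *ideal run*, in which $\hat q$ is replaced by $q(b)$ and step 4 has no limit on the number of attempts. Let $z$ be regular and let $W$ be $\frac12$-random. We reveal whether $i\in W$ only in round $i$. Write
$$q_i=q(b_1\cdots b_{i-1}),\qquad \phi_i=\phi(b_1\cdots b_i),\qquad \Delta_i=q_i-\tfrac34,\qquad S_i=\sum_{j\le i}\Delta_j^2 .$$
Given the earlier rounds, the element $i$ falls in $V$, in $U\setminus V$, or outside $U$ with respective probabilities
$$\min(\tfrac12,q_i),\qquad \max(0,q_i-\tfrac12),\qquad 1-q_i. \tag{2}$$
In particular $b_i=1$ with probability exactly $q_i$. Hence every $\phi_i$ is positive, and the ideal run is well defined.

Let $\nu$ be the distribution on pairs $V\subseteq U$ in which the elements fall independently into these three classes with probabilities $\frac12,\frac14,\frac14$. These are the values of (2) at $q_i=\frac34$. Note that $\nu$ does not depend on $z$.

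For each round, divide the probability in (2) of the outcome that occurred by its probability under $\nu$. Let $L_i$ be the product of the first $i$ of these ratios. For a fixed $z$, all of $\phi_i$, $S_i$ and $L_i$ are functions of $(V,U)$, and the ideal run produces the pair $(V,U)$ with probability $L_n\,\nu(V,U)$.

Call the ideal run *typical* if
$$\min_{0\le i\le n}\phi_i\ge\alpha\xi,\qquad S_n\le B,\qquad L_n\le e^{10B}/\xi .$$

**Lemma 3.1** *Let $z$ be regular and let $W$ be $\frac12$-random. The ideal run is typical with probability at least $1-3\xi$. In a typical run $|W\setminus U|\le K$.*

**Proof** We claim that the three sequences
$$\frac{\phi_0}{\phi_i},\qquad \Big(\frac{\phi_0}{\phi_i}\Big)^{1/2}e^{S_i/2},\qquad L_i\,e^{-10S_i}$$
are supermartingales. Condition on the first $i-1$ rounds. These determine $q_i$ and $S_i$.

The ratio $\phi_{i-1}/\phi_i$ equals $\frac{3/4}{q_i}$ with probability $q_i$, and $\frac{1/4}{1-q_i}$ with probability $1-q_i$. Its expectation is at most 1, which settles the first sequence.

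For the second, write $q_i=\cos^2\theta$ and $\frac34=\cos^2\theta'$ with $\theta,\theta'\in[0,\pi/2]$. Then $|\Delta_i|=|\sin(\theta-\theta')\sin(\theta+\theta')|\le|\sin(\theta-\theta')|$. Therefore
$$\mathbf E\Big[\Big(\frac{\phi_{i-1}}{\phi_i}\Big)^{1/2}\Big]=\sqrt{\tfrac34q_i}+\sqrt{\tfrac14(1-q_i)}=\cos(\theta-\theta')\le\sqrt{1-\Delta_i^2}\le e^{-\Delta_i^2/2}.$$

For the third, let $p_1,p_2,p_3$ be the numbers in (2), and let $(\bar p_1,\bar p_2,\bar p_3)=(\frac12,\frac14,\frac14)$. Each $p_j$ is a 1-Lipschitz function of $q_i$, so $|p_j-\bar p_j|\le|\Delta_i|$. Therefore
$$\mathbf E\Big[\frac{L_i}{L_{i-1}}\Big]=\sum_j\frac{p_j^2}{\bar p_j}=1+\sum_j\frac{(p_j-\bar p_j)^2}{\bar p_j}\le1+10\Delta_i^2\le e^{10\Delta_i^2}.$$
This proves the claim.

A nonnegative supermartingale that starts at 1 ever exceeds $1/\xi$ with probability at most $\xi$. So with probability at least $1-3\xi$, none of the three sequences does. In that case the first sequence and (1) give $\phi_i\ge\alpha\xi$. Since $\phi_n\le1$, the second gives $\sqrt\alpha\,e^{S_n/2}\le1/\xi$, that is, $S_n\le B$. The third then gives $L_n\le e^{10B}/\xi$.

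Finally, an element $i\in W$ can be left out of $U$ only if $q_i<\frac12$, and then $\Delta_i^2>\frac1{16}$. Hence $|W\setminus U|\le16S_n\le K$ in a typical run. ∎

The hypothesis of step 4 is tested on $Q(z,U)$, but it will be used on $Q(z,V)$, which is usually exponentially smaller. The bound on $L_n$ lets us transfer its accuracy, on average over $z$.

**Lemma 3.2** *Let $z$ be uniform and let $W$ be $\frac12$-random and independent of $z$. Then*
$$\Pr[z\text{ is regular and PIECE}(z,W)\text{ fails}]\le6\xi .$$

**Proof** Let $\mathcal E$ be the event that $z$ is regular and the ideal run is typical. On $\mathcal E$ the ideal run passes step 3.

We first bound the chance that it fails in step 5. For fixed $z,V,U$, let
$$e(z,V,U)=\mathbf E\big[I[\text{accept}]\cdot\mathrm{err}_{Q(z,V)}(h)\big],$$
where the expectation is over one execution of $\mathrm{TEST}_M(Q(z,U))$. This test does not depend on the coordinates of $z$ in $U$. Averaging $\mathrm{err}_{Q(z,V)}(h)$ over those coordinates gives $\mathrm{err}_{Q(z,U)}(h)$. By Lemma 2.2(1), for every fixed pair $V\subseteq U$,
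$$\mathbf E_z[e(z,V,U)]\le 1/M .$$

In the ideal run, $h$ is the output of this test conditioned on acceptance, an event of probability $\phi_n$. Hence
$$\mathbf E\big[I[\mathcal E]\cdot\mathrm{err}_{Q(z,V)}(h)\big]
=\mathbf E_z\sum_{(V,U):\ \mathcal E\text{ holds}}\nu(V,U)\,\frac{L_n}{\phi_n}\,e(z,V,U)
\le\frac{e^{10B}}{\alpha\xi^2}\cdot\frac1M\le\frac{\xi}{M'} .$$
By a union bound over the $M'$ points, the probability that $\mathcal E$ holds and step 5 fails is at most $\xi$.

Now couple the real run with the ideal one. They use the same $z$ and $W$, and the same uniform random number to draw each bit in step 2(b). If they reach the same $U$, they use the same coins in steps 4 and 5.

Suppose that they agree before round $i$ and that $\phi_{i-1}\ge\alpha\xi$. The number $t$ of accepting trials is binomial with parameters $R$ and $\phi_{i-1}$, so $\mathbf E[1/(t+1)]\le1/(R\phi_{i-1})$. Given $t\geq1$, the estimate $\hat q$ is an average of $t$ independent bits of mean $q_i$. Thus $\mathbf E\big[|\hat q-q_i| \,\big|\, t\big]\le(t+1)^{-1/2}$, and this also holds for $t=0$. By Jensen's inequality,
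$$\mathbf E|\hat q-q_i|\le(R\alpha\xi)^{-1/2}\le\frac{\xi}{2n}.$$
The probabilities in step 2(b) are 2-Lipschitz in $\hat q$, so the runs separate in round $i$ with probability at most $\xi/n$. Therefore the probability that $\mathcal E$ holds and the runs separate in step 2 is at most $\xi$.

On $\mathcal E$, step 4 needs more than $R$ attempts with probability at most $(1-\alpha\xi)^R\le\xi$. Adding these three terms to the $3\xi$ of Lemma 3.1 gives $6\xi$. ∎

### 3.2 Covering the Subcube with Pieces

Different points may produce unrelated pieces, and a new piece could lie almost entirely in the region already covered. The next lemma limits this. Its proof follows [LWZ20].

We use a standard consequence of hypercontractivity [LWZ20, Fact 2.15]. Let $\mu$ be the uniform measure on a cube. If $u$ is uniform and $u'$ is obtained by flipping each bit of $u$ independently with probability $1/4$, then for every set $A$,
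$$\Pr[u\in A\text{ and }u'\in A]\le\mu(A)^{4/3}. \tag{3}$$

**Lemma 3.3** *Let $P\subseteq\{0,1\}^d$. Suppose that every point of $P$ lies in a subcube $Q'$ of codimension at most $K$ with $\mu(Q'\cap P)\le t$. Then $\mu(P)\le3^Kt^{1/3}$.*

**Proof** List these subcubes as $Q_1,\dots,Q_r$. Let $P_j$ consist of the points of $P$ whose first subcube in the list is $Q_j$. The sets $P_j$ partition $P$, and $\mu(P_j)\le t$.

Let $\rho$ be a random subcube in which each variable is free with probability $\frac12$ and is otherwise fixed uniformly. A given subcube of dimension $a$ has probability $2^a/4^d$. Let $Z$ be the number of indices $j$ such that $\rho$ meets $P_j$. We show that $\mathbf E[Z]\le3^K$.

If $\rho$ meets $P_j$, put $\rho'=\rho\cap Q_j$. This subcube contains a point of $P_j$, so $j$ is the least index with $\rho'\subseteq Q_j$. Thus $\rho'$ determines $j$. The subcube $\rho$ is then determined by the set $F$ of variables that are free in $\rho$ and fixed in $Q_j$, and $\Pr[\rho]=2^{|F|}\Pr[\rho']$. The set $F$ ranges over subsets of a set of at most $K$ variables. Hence
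$$\mathbf E[Z]\le\sum_{\rho'}\Pr[\rho']\sum_F2^{|F|}\le3^K .$$

Let $\mu_\rho$ be the uniform measure on $\rho$. Two independent uniform points of $\rho$ are distributed as $u$ and $u'$ in (3), so $\mathbf E[\mu_\rho(P_j)^2]\le\mu(P_j)^{4/3}\le t^{1/3}\mu(P_j)$. By the Cauchy–Schwarz inequality,
$$\mu(P)^2=\Big(\mathbf E\sum_j\mu_\rho(P_j)\Big)^2\le\mathbf E[Z]\cdot\mathbf E\sum_j\mu_\rho(P_j)^2\le3^Kt^{1/3}\mu(P).$$
∎

For a subcube $Q$ with free set $W$, the procedure $\mathrm{COVER}(Q)$ performs $N$ independent rounds. In each round it draws a uniform $u\in Q$ and calls $\mathrm{PIECE}(u,W)$. It outputs the list of the pieces returned.

**Lemma 3.4** *Let $Q$ have a $\frac12$-random free set and uniform values on its fixed variables. Let $g=\mathrm{COVER}(Q)$, and let $z$ be a fresh uniform point of $Q$. Then $g$ misses $z$ with probability at most $16\xi$.*

**Proof** Fix $Q$, with free set $W$, and let $\mu$ be the uniform measure on $Q$.

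Consider wrong values first. By step 5 of PIECE and the calculation in Lemma 2.2(1), a given round returns a piece that contains $z$ and is wrong at $z$ with probability at most $1/M'$. So $g$ gives a wrong value with probability at most $N/M'\le\xi$.

We turn to abstentions. For $z\in Q$, let $\mathrm{suc}(z)$ be the probability that $\mathrm{PIECE}(z,W)$ succeeds. Let $\mathrm{cov}(z)$ be the probability that one round of COVER returns a piece containing $z$. Define
$$P=\{z\in Q:\ \mathrm{suc}(z)\ge\tfrac12\text{ and }\mathrm{cov}(z)<\tau\}.$$
We claim that $\mu(P)\le2\xi$.

Let $Q^*$ be the subcube returned in one round, or the empty set if the round fails. Then
$$\mathbf E[\mu(Q^*\cap P)]=\mathbf E_z\big[I[z\in P]\,\mathrm{cov}(z)\big]\le\tau\mu(P).$$
Let $P'$ be the set of points of $P$ that lie in some subcube $Q'$, of codimension at most $K$ inside $Q$, with $\mu(Q'\cap P)\le4\tau$. A round that starts at a point of $P\setminus P'$ succeeds with probability at least $\frac12$, and then $\mu(Q^*\cap P)>4\tau$. Thus $2\tau\,\mu(P\setminus P')\le\tau\mu(P)$, which gives $\mu(P)\le2\mu(P')$. Lemma 3.3, applied to $P'$, gives $\mu(P')\le3^K(4\tau)^{1/3}=\xi$. This proves the claim.

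If $z$ is regular and $g(z)=\perp$, then one of three cases occurs.

- *Case 1:* $\mathrm{suc}(z)<\frac12$. When $Q$ is random, the pair $(z,W)$ is distributed as in Lemma 3.2. So $z$ is regular with $\mathrm{suc}(z)<\frac12$ with probability at most $12\xi$.
- *Case 2:* $z\in P$. This has probability at most $2\xi$.
- *Case 3:* $\mathrm{cov}(z)\ge\tau$ but no round covers $z$. This has probability at most $(1-\tau)^N\le1/(\tau N)\le\xi$.

Together with the wrong values, the total is $16\xi$. ∎

## 4 Learning on the Whole Cube

This section proves Theorem 2. The hypothesis will run TEST on subcubes through its input, taking the labels from lists prepared by COVER.

**Theorem 2:** *Let $C$ be learnable on subcubes. Given $k$, $\sigma$, $\epsilon$ and membership queries to an arbitrary function $f$, one can find in time $\mathrm{poly}(n,\sigma,2^k,1/\epsilon)$ a hypothesis that misses, in expectation, at most an $\epsilon$ fraction of all points.*

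**Proof** Put $J=\lceil2^{k+3}/\epsilon\rceil$ and $M_0=\lceil4J/\epsilon\rceil$. Let $m$ bound the number of labels used by $\mathrm{TEST}_{M_0}$. By adding unused uniform points we may assume that it uses exactly $m$. We run the procedures of Section 3 with
$$\xi=\frac{\epsilon}{32Jm}.$$
The algorithm and its hypothesis are given in Figure 2.

> **LEARN.** For $j=1,\dots,J$, independently:
>
> (1) Draw a $\frac12$-random set $U_j$ and coins $\omega_j$ for $\mathrm{TEST}_{M_0}$. These determine the strings $y_{j1},\dots,y_{jm}\in\{0,1\}^{U_j}$ that the test uses on every subcube with free set $U_j$.
>
> (2) For $l=1,\dots,m$, let $Q_{jl}$ be the subcube that *fixes* the variables of $U_j$ to $y_{jl}$. Compute $g_{jl}=\mathrm{COVER}(Q_{jl})$.
>
> **The hypothesis $H(z)$.** For $j=1,\dots,J$:
>
> (3) For each $l$, let $z^{jl}$ be $z$ with its coordinates in $U_j$ replaced by $y_{jl}$. If some $g_{jl}(z^{jl})$ is $\perp$, skip this $j$.
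>
> (4) Simulate $\mathrm{TEST}_{M_0}(Q(z,U_j))$ with coins $\omega_j$, using $g_{jl}(z^{jl})$ as the label of $z^{jl}$. If it accepts a circuit $h$, return $h(z)$.
>
> If no $j$ returns a value, return $\perp$.

Figure 2: The learning algorithm and its hypothesis.

The hypothesis makes no queries. Let $z$ be uniform and independent of the algorithm's coins. By the *true test $j$* we mean $\mathrm{TEST}_{M_0}(Q(z,U_j))$ with coins $\omega_j$ and the labels $f(z^{jl})$. We bound the probabilities of three bad events.

- *Event 1: some $g_{jl}$ misses $z^{jl}$.* The free set of $Q_{jl}$ is the complement of $U_j$, so it is $\frac12$-random. Given $U_j$, the string $y_{jl}$ is uniform. Given $Q_{jl}$ and $g_{jl}$, the point $z^{jl}$ is uniform in $Q_{jl}$. By Lemma 3.4 and a union bound, this event has probability at most $16\xi Jm=\epsilon/2$.

- *Event 2: some true test accepts an $h$ with $h(z)\ne f(z)$.* The true test $j$ does not depend on the coordinates of $z$ in $U_j$. So $z$ is a fresh uniform point of the subcube being tested. By Lemma 2.2(1), this event has probability at most $J/M_0\le\epsilon/4$.

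- *Event 3: $z$ is regular, but there is no $j$ for which $Q(z,U_j)\subseteq T_z$ and the true test $j$ accepts.* Here $T_z$ is a fixed subcube witnessing that $z$ is regular. For a fixed regular $z$, each $j$ independently has both properties with probability at least $2^{-k}\cdot\frac12$, by Lemma 2.2(2). So this event has probability at most $(1-2^{-k-1})^J\le2^{k+1}/J\le\epsilon/4$.

Suppose that none of the three events occurs. Since Event 1 fails, every simulation that is not skipped coincides with its true test. Since Event 2 fails, $H(z)$ is either $f(z)$ or $\perp$.

Suppose in addition that $z$ is regular, and take the index $j$ provided by the failure of Event 3. All the points $z^{jl}$ lie in $T_z$, so they are regular. None of them is missed, so $j$ is not skipped, and its simulation accepts. Hence $H(z)\ne\perp$.

Therefore $H$ misses $z$ with probability at most $\epsilon$.

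### 4.1 Algorithm Complexity

The parameters are fixed in the order $J$, $M_0$, $m$, $\xi$, followed by those of Section 3. The algorithm is not recursive, and $\mathcal A$ is called at only two accuracies, $1/(4M_0)$ and $1/(4M)$. So each of $J,M_0,m,1/\xi,N,M',M,R$ is bounded by a polynomial in $n$, $\sigma$, $2^k$ and $1/\epsilon$.

LEARN calls PIECE $JmN$ times. Each call runs $\mathrm{TEST}_M$ at most $(n+1)R$ times and makes at most $M'$ further queries. Evaluating $H$ takes $Jm$ evaluations of lists of length at most $N$, and $J$ simulations of $\mathrm{TEST}_{M_0}$. Thus the learning time and the circuit size of $H$ are polynomial. The degree of the polynomial is large, and we have not tried to reduce it. ∎

## 5 Learning Decision Trees and Other Structures

We now apply Theorem 2 to targets in which almost every point is regular or takes a default value.

**Theorem 1:** *If $C$ is learnable on subcubes, then $DT(C)$ is learnable under the uniform distribution from membership queries, in time polynomial in $n$, $1/\epsilon$, the number of leaves and the size of the leaf functions.*

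**Proof** Let the tree have at most $s$ leaves, and put $k=\lceil\log_2(2s/\epsilon)\rceil$. The points that reach a given leaf form a subcube on which $f$ agrees with a member of $C$. Those of these subcubes that have codimension greater than $k$ have total measure at most $s2^{-k}\le\epsilon/2$. Every other point is $k$-regular. Apply Theorem 2 with $\epsilon/2$, and replace $\perp$ by any value. ∎

By Lemma 2.1(1), the leaves may be halfspaces or polynomial threshold functions of constant degree [BEHW89], or decision lists of constant width [R87].

The next corollary addresses the question in [BTW98] about other structures. A *rule set over $C$* consists of terms $T_1,\dots,T_s$, functions $c_1,\dots,c_s\in C$ and a known default value. We require $c_i(z)=c_j(z)$ whenever $z$ satisfies both $T_i$ and $T_j$. The value at $z$ is $c_i(z)$ if $z$ satisfies $T_i$, and is the default if $z$ satisfies no term. Partitions of the cube into subcubes are a special case, whether or not they come from a tree.

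**Corollary 5.1** *If $C$ is learnable on subcubes, then rule sets over $C$ are learnable in polynomial time under the uniform distribution from membership queries.*

**Proof** Take $k$ as above, apply Theorem 2 with $\epsilon/2$, and replace $\perp$ by the default. If the result errs at a point that was not missed, then that point satisfies a term with more than $k$ literals. Such points have measure at most $\epsilon/2$. ∎

With $C=\{1\}$ and default 0, rule sets are DNF formulas, and we recover the theorem of [J97].

The method also applies to numerical attributes under known product distributions. Let $x_i=G_i(u_i)$, where $u_1,\dots,u_n$ are independent uniform $\beta$-bit integers and each $G_i$ is a nondecreasing function given by a circuit.

**Corollary 5.2** *Let $C$ be PAC learnable in polynomial time under every distribution. Let $f$ be a tree with tests of the form $x_i\le\theta$ and leaves from $C$. Given $d$ and membership queries, one can find a randomized hypothesis whose expected error under the distribution above is at most*
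$$\epsilon+\Pr[x\text{ reaches a leaf of depth greater than }d].$$
*The time is polynomial in $n$, $\sigma$, $\beta$, $2^d$, $1/\epsilon$ and the size of the circuits $G_i$.*

**Proof** Write $x=G(u)$, and regard $f\circ G$ as a function of $n\beta$ bits. The class $\{c\circ G:c\in C\}$ is learnable on subcubes, since we can run the learner for $C$ on the images of uniform points of a subcube.

Each test that is not constant has the form $u_i<t$ for a $\beta$-bit integer $t$. Decide it by reading the bits of $u_i$ from the most significant one, until a bit differs from that of $t$ or the bits run out. Each bit that has not been read before ends the current test with probability at least $\frac12$. So the first $d$ tests read more than $k$ distinct bits with probability at most
$$\Pr[\mathrm{Bin}(k,\tfrac12)<d]\le2^d\,\mathbf E\big[2^{-\mathrm{Bin}(k,1/2)}\big]=2^d(3/4)^k .$$
For $k=3(d+\lceil\log_2(2/\epsilon)\rceil)$ this is at most $\epsilon/2$.

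If a leaf is reached after reading at most $k$ bits, then $u$ is $k$-regular. Apply Theorem 2 with $\epsilon/2$ to obtain $H$. On input $x$, output $H(u)$ for a uniform $u\in G^{-1}(x)$. This set is a product of intervals, which can be found by binary search. The resulting $u$ is uniform when $x$ has the given distribution. ∎

This gives polynomial time for trees of logarithmic depth under all these distributions. It also gives polynomial time for trees of any depth over boolean attributes whose biases are bounded away from 0 and 1, because then $d=O(\log(s/\epsilon))$ suffices.

## 6 Exact Learning with Halfspace Leaves

Halfspaces over $\{0,1\}^n$ are learnable in polynomial time from equivalence queries [MT94]. By [BTW98], trees with halfspace leaves are therefore exactly learnable when $X$ and $Y$ are known. By Theorem 1, they are learnable under the uniform distribution when $X$ and $Y$ are unknown. This section shows that the two guarantees cannot be combined. The idea is that a single hyperplane can verify a signature.

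**Theorem 3:** *Assume that one-way functions secure against polynomial size circuits exist, and that $(\log n)$-juntas are not PAC learnable in polynomial time. Let $C$ be the class of halfspaces. If $X$ and $Y$ are unknown, then $DT(X,Y,C)$ is not learnable in polynomial time from membership and equivalence queries, nor in the distribution-free PAC model with membership queries.*

**Proof** An exact learner yields a PAC learner with membership queries [A88], so suppose that $\mathcal B$ is a learner of the second kind. We use it to learn a function $g(x)$ that depends on at most $\log n$ of its $n$ variables, from random examples alone. By boosting, small constant error and failure probability suffice.

One-way functions give a signature scheme, with deterministic stateless signing, that polynomial size circuits cannot forge under a chosen message attack [Ro90, Go04]. Generate keys with security parameter $n$. Write the verification of a signature on $x\in\{0,1\}^n$ as a circuit of NAND gates.

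Let $z$ consist of $x$, the signature, and two further bits $c,d$ for each gate, where $c$ stands for the gate's output. For a gate with inputs $a,b$, the equation
$$a+b+2c-d-2=0$$
has a solution $d\in\{0,1\}$ exactly when $c=\mathrm{NAND}(a,b)$. Add the equation $c-1=0$ for the output gate. Call the left sides $E_0,E_1,\dots$, and put
$$E(z)=\sum_j4^jE_j(z).$$
Each $E_j(z)$ is an integer of absolute value at most 3. If $j$ is the least index with $E_j(z)\ne0$, then $E(z)$ is nonzero modulo $4^{j+1}$. So $E(z)=0$ only if $z$ contains a valid signature on $x$. Conversely, with the signing key we can extend any $x$ to a point $z(x)$ with $E(z(x))=0$.

Define
$$f(z)=I[E(z)+g(x)\ge1].$$
Let $X$ be the set of relevant variables of $g$, and let $Y$ contain all other variables of $z$. Each assignment to $X$ turns $f$ into a halfspace over $Y$ whose weights have polynomially many bits. So $f$ is a tree in $DT(X,Y,C)$ with at most $n$ leaves. Moreover, $f(z)=g(x)$ if $E(z)=0$, and $f(z)=I[E(z)>0]$ otherwise.

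Run $\mathcal B$ on $f$. To supply an example, draw $(x,g(x))$ and pass on $(z(x),g(x))$. A membership query $z$ falls into one of three cases.

- *Case 1:* $E(z)\ne0$. Answer $I[E(z)>0]$.
- *Case 2:* $E(z)=0$, and the $x$ part of $z$ occurred in an earlier example. Answer with the label of that example.
- *Case 3:* $E(z)=0$, and the $x$ part is new. Abort.

In Case 3 the query contains a signature on a message that was never signed. This has negligible probability. Otherwise a polynomial size circuit, with a suitable sequence of labeled examples built in, would be a forger.

Apart from this event the simulation is perfect. If $\mathcal B$ outputs $h$, then $x\mapsto h(z(x))$ has the same error with respect to $g$ as $h$ has with respect to $f$. This contradicts the assumption on juntas. ∎

## 7 Open Problems

We close with three questions.

1. Does Theorem 1 hold for classes that are closed under restrictions but whose learners need adaptive membership queries? Section 3 applies to such learners without change. Section 4 does not.

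2. Can the factor $2^d$ in Corollary 5.2 be replaced by the number of leaves for every product distribution?

3. If $C$ is agnostically learnable on subcubes, is $DT(C)$ agnostically learnable in polynomial time under the uniform distribution from membership queries?
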